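\documentclass[a4paper,UKenglish,numberwithinsect]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\usepackage{amsmath,amssymb}

\newcommand{\Aa}{\mathcal{A}}
\newcommand{\fw}{\mathsf{fw}}
\newcommand{\bw}{\mathsf{bw}}
\newcommand{\bit}{\mathsf{bit}}
\newcommand{\call}{\mathsf{call}}
\newcommand{\tick}{\mathsf{tick}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\coU}{\overline{U}}

\title{An Obligation to Guess: Complementable Timed Languages Can Be Exponentially Ambiguous}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}

\begin{document}
\maketitle

\begin{abstract}
A timed language is complementable if both it and its complement are accepted by timed automata, here without silent transitions. Languages of Metric Interval Temporal Logic (MITL) are the classical examples, and for them it suffices to guess witnesses that are determined by the input. We show that this fails for complementable languages in general. There is a complementable language of finite timed words for which every timed automaton is exponentially ambiguous. There is also a complementable language of infinite non-Zeno words for which every timed B\"uchi automaton has continuum many accepting runs on some word.

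Both examples come from a language of finite words that has an unambiguous timed automaton, and whose complement has a timed automaton but no finitely ambiguous one. This language is not accepted by any bounded two-way deterministic timed automaton. It also has a counterpart for register automata over ordered data.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Timed automata~\cite{AD94} are not closed under complement. A specification formalism that has negation and translates into timed automata can therefore define only \emph{complementable} languages, those accepted by timed automata together with their complements. Metric Interval Temporal Logic (MITL)~\cite{AFH96} is the best known such formalism. \emph{Throughout this paper, timed automata read timed words and have no silent transitions.}

Several classes of complementable languages have been identified. They include bounded two-way deterministic timed automata~\cite{AH92}, event-clock automata and their recursive extension~\cite{AFH99,HRS98}, and MITL with past and Pnueli modalities~\cite{HKMMP25}. The class of all complementable languages is less well understood. It is larger than the deterministic class (see~\cite{CLP20} for an example), and it is undecidable whether the language of a given timed automaton belongs to it~\cite{Fin06}.

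Our starting point is the treatment of MITL by Bouyer, Srivathsan and Vishwanath~\cite{BSV26}. For each pending Until they guess an \emph{arbitrary} witness, and they show that boundedly many of the resulting obligations need to be stored. An earlier translation~\cite{AGGS24} guesses \emph{distinguished} witnesses, such as the last one in a time window. For MITL, a free choice of witnesses is thus a convenience. We ask whether this is so for every property that can be checked, together with its negation, using boundedly many clocks. In the language of automata: does every complementable timed language have an \emph{unambiguous} timed automaton, one with at most one accepting run on each word?

We show that the answer is no, and that the ambiguity required can be as large as possible. We define a language $U$ of finite words that has an unambiguous timed automaton and whose complement has a timed automaton (Section~\ref{sec:obligations}). The latter makes a series of choices, none of which affects its verdict. A combinatorial construction shows that no automaton for the complement can avoid these choices (Section~\ref{sec:steering}). We deduce that the complement has no finitely ambiguous automaton (Section~\ref{sec:counting}). Iterating it gives complementable languages that need exponentially many runs on finite words, and continuum many on infinite words. The same argument applies to bounded two-way automata and to register automata over ordered data. Section~\ref{sec:prelims} contains preliminaries, Section~\ref{sec:overview} discusses earlier work and our approach, and the proofs are in the appendices.

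\section{Preliminaries}
\label{sec:prelims}

A \emph{timed word} over a finite alphabet is a finite or infinite sequence $(a_1,\tau_1)(a_2,\tau_2)\cdots$ of letters and real timestamps with $0\le\tau_1\le\tau_2\le\cdots$. Infinite words are always assumed \emph{non-Zeno}: their timestamps diverge. We call positions \emph{events}, and write $\tau_x$ for the timestamp of the event $x$.

\smallskip
\noindent\textbf{\emph{Timed automata.}}
A \emph{timed automaton} has finitely many locations, clocks and transitions, and sets of initial and final locations. A transition reads a letter, checks a guard and resets some clocks. A guard is a conjunction of comparisons between a clock and a non-negative rational constant. Clocks start at $0$. A \emph{path} is a sequence of consecutive transitions. It is a \emph{run} on $w$ if it reads the letters of $w$ and all its guards hold. A path is \emph{accepting} if it starts in an initial location and ends in a final one. On infinite words it must instead visit final locations infinitely often (the B\"uchi condition).

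Complements are taken within the finite words or within the infinite words, as appropriate. A language is \emph{complementable} if it and its complement are both accepted by timed automata.

\smallskip
\noindent\textbf{\emph{Ambiguity.}}
An automaton is \emph{$h$-ambiguous} if every word has at most $h$ accepting runs. It is \emph{unambiguous} if it is $1$-ambiguous, and \emph{finitely ambiguous} if it is $h$-ambiguous for some integer $h$. It is \emph{exponentially ambiguous} if there is $c>1$ such that, for infinitely many $n$, some word of length $n$ has at least $c^n$ accepting runs. No automaton has more than exponentially many runs on finite words, or more than continuum many on infinite words.

\section{Existing results on ambiguity and overview of our approach}
\label{sec:overview}

\subparagraph*{Timed automata.}
Unambiguous timed automata are weaker than nondeterministic ones~\cite{Wil94}. The usual example, which asks for two events at distance exactly $1$, is not complementable~\cite{AD94}. The complementable classes of~\cite{AH92,AFH99,HRS98} all rest on clock values that are determined by the input.

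\subparagraph*{Other automata.}
For register automata with equality tests and without guessing, a language that is accepted together with its complement is even deterministic~\cite{KLT21}. For register automata with guessing, Colcombet~\cite{Col15} conjectured that disjoint languages can be separated by an unambiguous automaton. This would make every complementable language unambiguous. Equivalence of unambiguous register automata is decidable, also over ordered data~\cite{BKM21}. On infinite trees there are inherently ambiguous regular languages~\cite{CLNW10}. Their ambiguity comes from a choice that cannot be made canonically, as it will here.

\subparagraph*{The decision tree obstacle.}
Suppose that we perturb many events within one time unit, slightly and independently. A run of an automaton with $k$ clocks depends on only $O(k)$ of these perturbations. For a complementable language, both acceptance and rejection then have certificates of bounded size. A classical argument~\cite{BI87} turns such certificates into a decision tree of bounded depth, which is unambiguous. Our lower bound must therefore use perturbations that are spread over many time units.

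\subparagraph*{Our approach.}
We read a timed word as a sequence of rows through which a token travels. In some rows the token has to jump to an \emph{open} event. Open events are the occurrences of $10$ in a bit string that starts with $1$, ends with $0$, and is encoded in the timestamps. An open event always exists and is easy to verify, but there may be many.

A \emph{certificate} proves that the token ends at a given event $z$ whatever choices are made. The word itself stores one candidate certificate for each $z$, and it belongs to $U$ if one of them is valid. This is an adaptation of the cheat sheets of Aaronson, Ben-David and Kothari~\cite{ABK16}. At most one $z$ can have a valid certificate, so $U$ is unambiguous. To accept the complement, it suffices to follow the token along \emph{any} route and to check that the certificate stored for its endpoint is invalid.

The main step is to build words on which an automaton for the complement cannot do without open events. If one of its accepting runs verifies no open event, we change timestamps that the run does not depend on and obtain a word of $U$. Finally, bounded checks cannot always locate an occurrence of $10$ in only boundedly many ways. For this we use a signed measure of the kind employed by Buss and Pitassi~\cite{BP98} for the induction principle.

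\section{A complementable language}
\label{sec:obligations}

The alphabet consists of a separator $\#$ and of letters with two components. The first is a subset of four tags: \emph{source}, \emph{target}, \emph{flagged} and \emph{tied}. The second is a symbol from a finite set $\Gamma$ defined below.

\begin{definition}[Pictures]
A \emph{picture} is a finite timed word $R_0\#R_1\#\cdots R_n\#$ whose \emph{rows} $R_t$ are non-empty and contain no $\#$. Events of a row are ordered by position. For $x\in R_{t-1}$ and $y\in R_t$:
\begin{itemize}
\item $\fw(x)$ is the first $y'\in R_t$ with $\tau_{y'}-\tau_x\ge1$, or the last event of $R_t$ if there is none;
\item $\bw(y)$ is the last $x'\in R_{t-1}$ with $\tau_y-\tau_{x'}\ge1$, or the first event of $R_{t-1}$ if there is none;
\item $\bit(x)=1$ if $\tau_{\fw(x)}-\tau_x=1$, and $\bit(x)=0$ otherwise. Events of $R_n$ have bit $0$.
\end{itemize}
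Cutting a row before each event that is not tied divides it into \emph{blocks}. A block is \emph{on} if its first event has bit $1$. We define $f_t\colon R_{t-1}\to R_t$ as follows. If the block of $\fw(x)$ is on, then $f_t(x)$ is the first event of that block. Otherwise $f_t(x)=\fw(x)$.
\end{definition}

Each $f_t$ is monotone. Let $T_t$ be the set of targets in $R_t$. Let $S_t$ be the set of sources in $R_t$, with the convention that $S_t=\emptyset$ when $T_t=\emptyset$.

\begin{definition}[Open targets and traces]
Suppose that $T_t=\{y_1<\dots<y_m\}$ is non-empty, and put
\[
\sigma_1\cdots\sigma_{m+1}=1\;\bit(y_2)\cdots\bit(y_m)\;0 .
\]
The target $y_j$ is \emph{open} if $\sigma_j\sigma_{j+1}=10$, and \emph{closed} otherwise. A \emph{trace} is a sequence $x_0,\dots,x_n$ in which $x_0$ is the first event of $R_0$ and the following holds for $t\ge1$. If $f_t(x_{t-1})\in S_t$, then $x_t$ is an open target of $R_t$. Otherwise $x_t=f_t(x_{t-1})$.
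\end{definition}

\begin{example}
If $m=5$ and $y_2,\dots,y_5$ have bits $0,1,1,0$, then $\sigma=101100$ and the open targets are $y_1$ and $y_4$. If $m=1$, then $\sigma=10$ and the only target is open.
\end{example}

Since $\sigma$ always contains $10$, every picture has a trace. A certificate will enclose all traces in a bounded number of intervals, whose endpoints are held by pebbles. Let $\Pi$ be a set of $128$ pebbles, and let $\Gamma$ be the set of pairs $(X,Y)$ with $X\subseteq\Pi$ and $Y\subseteq\Pi\times\Pi$.

\begin{definition}[Certificates]
A \emph{certificate} for a picture is a word $(X_0,Y_0)\cdots(X_n,Y_n)$ over $\Gamma$. It gives each pebble $\pi$ a position $\pi_t\in R_t$. The position $\pi_0$ is the first event of $R_0$. For $t\ge1$ and $\pi\in X_t$, the position $\pi_t$ is the first flagged event of $R_t$, or the first event if none is flagged. For $\pi\notin X_t$ we let $\pi_t=f_t(\pi_{t-1})$. Put
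\[
I_t=\bigcup_{(\pi,\pi')\in Y_t}[\pi_t,\pi'_t],
\qquad
J_t=\bigcup_{(\pi,\pi')\in Y_{t-1}}[f_t(\pi_{t-1}),f_t(\pi'_{t-1})].
\]
The certificate is \emph{valid for} $z\in R_n$ if $I_0\neq\emptyset$, $I_n\subseteq\{z\}$, and for all $t\ge1$:
\begin{itemize}
\item $J_t\setminus S_t\subseteq I_t$;
\item if $J_t\cap S_t\ne\emptyset$, then $T_t\setminus I_t$ is empty or consists of one closed target.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:sound}
If some certificate is valid for $z$, then every trace ends at $z$.
\end{lemma}

\begin{definition}[The language $U$]
The \emph{advice} of $z\in R_n$ is the certificate formed by the $\Gamma$-components of $\bw^n(z),\dots,\bw(z),z$. The language $U$ consists of the pictures in which the advice of some $z\in R_n$ is valid for $z$. We write $\coU$ for its complement among all finite timed words.
\end{definition}

\begin{theorem}\label{thm:upper}
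The language $U$ is accepted by an unambiguous timed automaton, and $\coU$ is accepted by a timed automaton.
\end{theorem}

\section{Steering a certificate}
\label{sec:steering}

We now set timestamps aside and study a game that models the construction of a certificate. Fix integers $\kappa\ge1$ and $m\ge2$, and put $K=\kappa+1$. Later, $\kappa$ will bound the number of timestamps in a row on which a run can depend.

\subparagraph*{Programs and plays.}
A \emph{program} is a finite sequence of instructions acting on \emph{lanes}. The lanes are arranged in linearly ordered \emph{tracks}, and an \emph{interval} is a set of consecutive lanes of one track. There are three kinds of instruction. Each takes a set $I$ of lanes to an \emph{image}.
\begin{description}
\item[Move $S\to y$.] Here $S$ is a lane or a set of lanes. The image is $I$ if $I\cap S=\emptyset$, and $(I\setminus S)\cup\{y\}$ otherwise.
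\item[Split $x\to T$.] Here $|T|=m$. The image is $I$ if $x\notin I$. Otherwise it is $(I\setminus\{x\})\cup T'$, where $T'$ is $T$ with at most one lane removed. The player chooses this lane, which we call \emph{exempt}.
\item[Slide.] A slide lists disjoint intervals, called blocks, each with a \emph{switch}. The player turns on at most two switches. In the image, every lane of a block whose switch is on is replaced by the first lane of that block.
\end{description}

\begin{definition}[Plays]
A \emph{pinning} selects at most $\kappa$ switches in each slide of the program. A \emph{play} against it is a sequence of sets of lanes, called \emph{claims}, one at the start and one after each instruction. Each claim is a union of at most $30$ intervals, and contains the image of the previous claim. Pinned switches may not be turned on.
\end{definition}

The player may enlarge a claim, and sometimes has to in order to keep the number of intervals small. The difficulty is to get rid of the added lanes afterwards.

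\subparagraph*{The procedures $H_\ell$.}
We use four tracks, named $\mathsf{Pos}$, $\mathsf{Neg}$, $\mathsf{Both}$ and $\mathsf{None}$, and define procedures $H_0,\dots,H_\kappa$. We call $\ell$ the \emph{level} of $H_\ell$. Lanes are allocated as on a stack: a copy of a procedure takes the leftmost lanes of each track that the enclosing copies are not using. The \emph{region} of a copy consists of all lanes used by it or by copies nested in it. It meets each track in an interval.

Every $H_\ell$ has an \emph{exit} lane $a$ on $\mathsf{Pos}$, and an interval $B=(b_0,b)$ on $\mathsf{Neg}$ whose lane $b$ is the \emph{entry}. For $\ell\ge1$ it also has the intervals
\begin{gather*}
E=(e'_1,e_1,\dots,e'_K,e_K)\text{ on }\mathsf{Neg},\qquad
W=(w_0,w_1,\dots,w_m)\text{ on }\mathsf{Both},\\
P=(p_0,p)\text{ and }G=(g_1,\dots,g_K)\text{ on }\mathsf{None}.
\end{gather*}
The interval $W$ is in use only during Phase~1 below, and is then released.

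The slide $\tick$ has as its blocks all intervals $B$, $P$ and $W$ currently in use, by the current copy or by an enclosing one. The slide $\test$ has the $K$ blocks $(e'_j,e_j)$ of the current copy. Inside $H_\ell$, the notation $\call(s;s',s'')$ stands for the following sequence, where $\hat b$, $\hat a$ and $Z$ are the entry, exit and region of a new copy of $H_{\ell-1}$:
\[
s\to\hat b;\qquad H_{\ell-1};\qquad \hat a\to s';\qquad Z\to s''.
\]
The procedure $H_0$ is $\tick;\ b_0\to a$. For $\ell\ge1$, the procedure $H_\ell$ is the following.
\begin{description}
\item[Phase 1.] For $i=1,\dots,K$, round $i$ consists of:
\begin{enumerate}
\item the split $b\to\{w_1,\dots,w_m\}$;
\item $\call(w_j;a,b)$ for $j=1,\dots,m$;
\item $W\cup\{b_0\}\to e_i$.
\end{enumerate}
\item[Test.] The slide $\test$.
\item[Phase 2.] For $i=1,\dots,K$, round $i$ consists of:
\begin{enumerate}
\item $e_i\to p$;
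\item $\call(e_j;g_j,b)$ for all $j\ne i$, in increasing order;
\item $E\to b$;\quad $p_0\to a$;\quad $p\to g_i$;
\item $g_j\to e_j$ for $j=1,\dots,K$.
\end{enumerate}
\item[End.] The move $E\to a$.
\end{description}

We will construct \emph{positive} plays, which take $\{b\}$ to $\{a\}$, and \emph{negative} plays, which avoid $a$. A negative play leaves Phase~1 holding all of $E$. It drops one lane $e_i$ at the test, and the others in round $i$ of Phase~2. A positive play leaves Phase~1 holding a single lane $e_i$ of its choice, besides $a$. When a call contains too many pins to be played positively, there is a moment at which the switches of the caller are unpinned. The positive play stays out of that call and uses these switches instead.

\subparagraph*{The main program.}
Add lanes $c_0,\dots,c_\kappa$, each forming a track of its own. The \emph{main program} is $\call(c_i;c_i,c_{i+1})$ for $i=0,\dots,\kappa-1$, where the procedure called is $H_\kappa$.

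\begin{theorem}\label{thm:steer}
For every pinning of the main program and every $i\in\{0,\dots,\kappa\}$, there is a play that starts with $\{c_0\}$ and ends with $\{c_i\}$.
\end{theorem}

\section{Counting runs}
\label{sec:counting}

Fix positive integers $\kappa$, $h$, $M$ and $\Delta$. We have in mind an $h$-ambiguous automaton whose constants are multiples of $1/\Delta$ and are at most $M$. Put $D=h\kappa+2$ and $m=2^D-1$. We turn the main program for $\kappa$ and $m$ into a finite family of pictures, all with the same sequence of letters.

\subparagraph*{Rows.}
The row $R_0$ has no tags. There is one row for each instruction. For a move or a split, its sources and targets are the left and right sides of the instruction. For a slide, all lanes of a block except the first are tied. Before each instruction, and after the last one, there is a \emph{pause} of at least $M+2$ rows. In a pause the lanes of the program are flagged one at a time, in two complete sweeps, and there are no other tags. A last row $R_n$ without tags follows the last pause.

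This determines $n$. For each $i\le\kappa$ we add a \emph{bundle} of new lanes, one for each word in $\Gamma^n$. We order all lanes as follows: $c_0$, bundle $0$, \dots, $c_\kappa$, bundle $\kappa$, and then the four tracks. Each of $R_0,\dots,R_{n-1}$ has one event per lane. The $\Gamma$-components along a bundle lane spell its word, and those on other lanes are fixed arbitrarily. The row $R_n$ has events $z_0,\dots,z_\kappa$, all with the symbol $(\emptyset,\{(\pi^*,\pi^*)\})$ for one fixed pebble $\pi^*$.

\subparagraph*{Timestamps.}
Number the lanes $1,\dots,N$, and put $\delta=1/(\Delta(N+2))$ and $\varepsilon=\delta/(n+2)$. An event of row $t$ has timestamp $M+1+t$ plus an \emph{offset}. The offset is $j\delta+t\varepsilon$ for the event on lane $j$, and $(N+1)\delta$ for the separator that ends the row. The following events are \emph{variables}.
\begin{itemize}
\item The first event of each block of a slide may be delayed by $\varepsilon$. So may each target of a split other than the first.
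\item The event $z_i$ may have any offset $j\delta+n\varepsilon$ with $j$ in bundle $i$. We say that it \emph{selects} lane $j$.
\end{itemize}
An assignment $\alpha$ to the variables gives a picture $w_\alpha$. Between the rows $R_0,\dots,R_{n-1}$, both $\fw$ and $\bw$ preserve lanes, and an event of an instruction row has bit $1$ exactly when it is delayed. Delaying the first event of a block thus turns its switch on. In the last step $\fw$ takes $c_i$ to $z_i$, and $\bw$ takes $z_i$ to the lane that it selects.

In each bundle fix a lane whose word starts with $(\emptyset,\emptyset)$. An assignment is \emph{quiet} if all switches are off and each $z_i$ selects this fixed lane. The variables of the splits are unrestricted. If $\alpha$ is quiet, every advice has $I_0=\emptyset$, so $w_\alpha\in\coU$.

\begin{definition}[Boxes]
A \emph{box} is a set of assignments obtained by choosing a non-empty set of values for each variable. It \emph{pins} the variables for which some value is excluded. It is \emph{sparse} if it pins at most $\kappa$ variables in each row. It is \emph{safe} if $w_\alpha\in\coU$ for all its elements $\alpha$.
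\end{definition}

\begin{lemma}\label{lem:box}
Consider a timed automaton with at most $\kappa/2$ clocks, whose constants are multiples of $1/\Delta$ and are at most $M$. For each path, the set of $\alpha$ such that the path is a run on $w_\alpha$ is empty or a sparse box.
\end{lemma}

Theorem~\ref{thm:steer} implies that a sparse box can be safe only by verifying an open target.

\begin{lemma}\label{lem:open}
If a safe sparse box contains a quiet assignment, then some target of some split is open in $w_\alpha$ for every $\alpha$ in the box.
\end{lemma}

\begin{proposition}\label{prop:cover}
There is no indexed family of safe sparse boxes such that every quiet assignment lies in at least one and at most $h$ members.
\end{proposition}

We can now state the main results.

\begin{theorem}\label{thm:finite}
The language $U$ of finite timed words is complementable and has an unambiguous timed automaton, but no finitely ambiguous timed automaton accepts $\coU$.
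\end{theorem}

Let $\$$ be a new letter. Let $L_*$ be the set of finite timed words $v_1\$\cdots v_s\$$ with $s\ge 0$ and all $v_i\in\coU$. Let $L_\omega$ be the set of non-Zeno words $v_1\$v_2\$\cdots$ with all $v_i\in\coU$.

\begin{theorem}\label{thm:exp}
The languages $L_*$ and $L_\omega$ are complementable. Every timed automaton accepting $L_*$ is exponentially ambiguous. Every timed B\"uchi automaton accepting $L_\omega$ has continuum many accepting runs on some word.
\end{theorem}

Proposition~\ref{prop:cover} does not mention automata, so it applies to other models too. In a \emph{bounded two-way deterministic timed automaton}~\cite{AH92}, the head moves in both directions and visits each position a bounded number of times. The value of a clock is the signed time difference between the current position and the position of its last reset. A \emph{register automaton over $(\mathbb{Q},<)$} reads finite words whose letters carry rational data. Its transitions are given by order constraints between the current datum and the old and new values of finitely many registers. In particular, it may guess new values.

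\begin{corollary}\label{cor:other}
\begin{enumerate}
\item No bounded two-way deterministic timed automaton accepts $U$.
\item There is a language of finite data words, accepted by an unambiguous register automaton over $(\mathbb{Q},<)$, whose complement is accepted by a register automaton over $(\mathbb{Q},<)$ but by no finitely ambiguous one.
\end{enumerate}
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

Guessing arbitrary witnesses simplifies the analysis of MITL~\cite{BSV26}. We have shown that for complementable timed languages in general, some such freedom is necessary. A formalism whose translation into timed automata is unambiguous, or has less than exponential ambiguity, cannot define all of them.

Our examples use a large fixed alphabet and many clocks, and we do not know how few clocks suffice. We have not treated automata with silent transitions. The proof uses the order on timestamps and data throughout, so it says nothing about register automata with equality tests only.

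\appendix

\section{Appendix for Section~\ref{sec:obligations}}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
We show by induction that $x_t\in I_t$ for every trace. All pebbles start on $x_0$ and $I_0\ne\emptyset$, so $x_0\in I_0$. If $x_{t-1}\in I_{t-1}$, then $y=f_t(x_{t-1})$ lies in $J_t$, because $f_t$ is monotone. If $y\notin S_t$, then $x_t=y\in I_t$. If $y\in S_t$, then $I_t$ contains every open target, and hence $x_t$. Finally, $x_n\in I_n\subseteq\{z\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Given a finite set of marks, a \emph{marking} of a picture puts each mark on at most one event of each row. Annotate each event $y$ with its marks, and with the result of comparing $\tau_y-\tau_x$ with $1$ for each marked event $x$ of the previous row. Call a condition on markings \emph{regular} if it is a regular property of the annotated untimed word.

For a regular condition there is a timed automaton whose accepting runs on a picture correspond bijectively to the markings that satisfy the condition. It guesses the marks and uses two clocks for each mark, reset in alternate rows. It obtains the comparisons from mutually exclusive guards, and feeds the annotated word to a deterministic finite automaton.

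The order and the letters are visible in the annotated word. So are $\fw(x)$ and $\bit(x)$ for a marked event $x$. The relation $x=\bw(y)$ is visible when $x$ and its successor $x^+$ in the row, if there is one, are marked. Indeed, it says that $x$ is first or $\tau_y-\tau_x\ge1$, and that $x$ is last or $\tau_y-\tau_{x^+}<1$. Every monadic second-order condition on these data is regular.

To $z\in R_n$ associate the marking that marks the following events in each row $R_t$, when they exist:
\begin{itemize}
\item the event $\bw^{n-t}(z)$ and its successor;
\item for each pebble $\pi$, under the advice of $z$, the events $\pi_t$ and $\fw(\pi_{t-1})$, and the first event of the block of $\fw(\pi_{t-1})$;
\item the first target outside $I_t$, and the next target after it.
\end{itemize}
Being the marking associated to some $z$ is a regular condition. In this marking the sets $I_t$ and $J_t$ are definable, and so is closedness of the first target outside $I_t$. Validity of the advice for $z$ is therefore regular, and so is its negation.

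We obtain an automaton for $U$ with one accepting run for each $z$ whose advice is valid for $z$. A trace always exists, so by Lemma~\ref{lem:sound} there is at most one such $z$.

The automaton for $\coU$ accepts all words that are not pictures, which is an untimed regular condition. On a picture it guesses a trace. To verify the trace it marks $x_t$, the next target after $x_t$, the event $\fw(x_{t-1})$, and the first event of the block of $\fw(x_{t-1})$. It also guesses the marking associated to $x_n$, and accepts if the advice of $x_n$ is not valid for $x_n$. If the picture is outside $U$, any trace leads to acceptance. If the advice of some $z$ is valid for $z$, then every trace ends at $z$ and no run accepts.
\end{proof}

\section{Appendix for Section~\ref{sec:steering}}

\begin{proof}[Proof of Theorem~\ref{thm:steer}]
Fix a pinning. Every $\tick$ lies in exactly one copy of each level $0,\dots,\kappa$. A level is \emph{free} at a $\tick$ if no switch belonging to the copy of that level is pinned there. A copy of $H_\ell$, or a call to it, is \emph{good} if at each of its ticks some level at most $\ell$ is free. Otherwise it is \emph{bad}. Every copy of $H_\kappa$ is good, since there are $\kappa+1$ levels and at most $\kappa$ pins. The definition also gives:
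\begin{equation}\label{eq:bad}
\text{in a good copy of $H_\ell$, each bad call contains a tick at which level $\ell$ is free.}
\end{equation}

We construct, by induction on $\ell$, a \emph{negative} play from $\{b\}$ to a subset of $B$ for every copy of $H_\ell$, and a \emph{positive} play from $\{b\}$ to $\{a\}$ for every good copy. We check the bound on intervals at the end. Unless stated otherwise, switches are off, no lane is exempt, and the next claim is exactly the image. A play of a copy turns on no switch of an enclosing copy, and leaves the claim unchanged outside its region. We say that it \emph{holds} the lanes in its claim.

If $s$ is not held, then $\call(s;s',s'')$ changes nothing. If $s$ is held, we treat the call in one of three ways. We may \emph{flood} it, that is, hold its whole region until the called copy ends. This adds $s'$ and $s''$ to the claim. We may play it negatively, which does not add $s'$. If it is good we may play it positively, which adds $s'$ but not $s''$. In each case no lane of its region is held afterwards.

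\subparagraph*{Level $0$.}
The negative play keeps the claim $\{b\}$. In a good copy the switch of $B$ is not pinned. The positive play turns it on, which gives $\{b_0\}$ and then $\{a\}$.

\subparagraph*{The negative play for $\ell\ge1$.}
In Phase~1, hold $B\cup E$ from the first split onwards. In each round, also hold $W$ from the split until the last move, which removes it. Play all calls negatively. Phase~1 ends with the claim $B\cup E$.

The test has $K>\kappa$ switches. Choose $i$ such that the switch of $(e'_i,e_i)$ is not pinned, and turn it on. The claim becomes $C=(B\cup E)\setminus\{e_i\}$.

In each round $i'<i$ of Phase~2, keep $C$ in the claim and flood the calls whose source is held. The lanes $e_i$, $g_i$ and $p_0$ are never held, so $a$ is not added. The lane $p$ and the lanes $g_j$ with $j\ne i$ enter the claim, and are removed again in steps 3 and 4. The round ends with the claim $C$.

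In round $i$, the move $e_i\to p$ has no effect. After it, hold $B\cup E$ and play all calls negatively. No lane of $P$ or $G$ is added. The move $E\to b$ leaves the claim $B$, which no later instruction changes.

\subparagraph*{The positive play for $\ell\ge1$.}
Let $i$ be the first round of Phase~2 that has a bad call, and let $i=K$ if there is none.

In the rounds of Phase~1 before round $i$, flood all calls. Neither $w_0$ nor $b_0$ is held, and each $w_j$ is removed by its call. Each of these rounds therefore ends with the claim $\{a,b\}$. In round $i$ of Phase~1 there are two cases.
\begin{itemize}
\item Suppose that all calls of the round are good. The split removes $b$. From then until the last move of the round, hold $W\cup\{a\}$, and play all calls positively.
\item Suppose that the call with source $w_j$ is bad. Make $w_j$ exempt at the split, and flood the earlier calls. The bad call is not entered. By~\eqref{eq:bad} it contains a tick at which level $\ell$ is free. At this tick turn on the switches of $W$ and $B$. The claim is then contained in $\{a,w_0,b_0\}$, and the later calls are not entered.
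\end{itemize}
In both cases the last move of the round gives a subset of $\{a,e_i\}$, which we enlarge to $\{a,e_i\}$. The rest of Phase~1 and the test do not change this claim.

In a round of Phase~2 before round $i$, only the call with source $e_i$ is entered. It is good by the choice of $i$, and we play it positively. This takes $e_i$ to $g_i$, and step 4 restores the claim $\{a,e_i\}$.

In round $i$ the claim becomes $\{a,p\}$, and no call is entered. If the round has a bad call, use~\eqref{eq:bad} to turn on the switch of $P$ at one of its ticks. The move $p_0\to a$ then gives $\{a\}$, which no later instruction changes. Otherwise $i=K$. In that case the moves $p\to g_K$, $g_K\to e_K$ and $E\to a$ give $\{a\}$.

\subparagraph*{The main program.}
To end with $\{c_i\}$, play the calls with sources $c_0,\dots,c_{i-1}$ negatively. If $i<\kappa$, play the call with source $c_i$ positively. Later calls are not entered.

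\subparagraph*{The number of intervals.}
A positive play makes no negative calls. During each of its positive calls, the lanes of its own that it holds are exactly those in use on $\mathsf{Pos}$ and $\mathsf{Both}$: they are $\{a\}\cup W$ in Phase~1 and $\{a\}$ in Phase~2. Likewise, a negative play makes no positive calls. During each of its negative calls it holds exactly its lanes in use on $\mathsf{Neg}$ and $\mathsf{Both}$: they are $B\cup E\cup W$ in Phase~1 and $B\cup E$ in Phase~2.

At any moment, consider the innermost copy that is being played positively or negatively, if there is one. All enclosing copies are played with the same sign. By the stack allocation, their lanes contribute at most $2$ intervals to the claim. In the plays described above, each of the six groups $\{a\}$, $B$, $E$, $W$, $P$, $G$ of the innermost copy contributes at most $3$ intervals. The region of a call that is being flooded, entered or left contributes at most $5$. At most one lane $c_j$ is held. The total is at most $26$.
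\end{proof}

\section{Appendix for Section~\ref{sec:counting}}

\subsection{Sparse boxes}

In this subsection each separator counts as part of the row that it ends. The \emph{range} of a variable is the convex hull of its possible timestamps. The ranges in one row are pairwise disjoint and contain no other event of the row. The whole row lies in a time interval of length less than $1/\Delta$.

\begin{proof}[Proof of Lemma~\ref{lem:box}]
Let $k$ be the number of clocks, and suppose that the path reads the letters of our pictures. Each comparison in one of its guards has the form $\tau_y-\tau_x\sim c$. Here $y$ is the current event, and $x$ is the event at which the clock was last reset, or time $0$. Both are determined by the path.

If $x$ and $y$ lie in the same row, then $0<\tau_y-\tau_x<1/\Delta$. If $x$ is time $0$, or if $x$ and $y$ are variables of different rows, then $\tau_y-\tau_x>M$. In these cases the outcome does not depend on $\alpha$. Hence each comparison depends on at most one variable, and the assignments that satisfy all of them form a box or the empty set.

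Fix a row. If a comparison depends on a variable $x$ of this row, then $y$ lies in a later row. So $x$ is the last event of the row at which the clock is reset, and there are at most $k$ such variables. If a comparison depends on a variable $y$ of this row, then $x$ is the last reset of the clock before the row, and $\tau_x+c$ lies in the range of $y$. For a given clock, at most one point of $\tau_x+\mathbb{Z}/\Delta$ lies in a range of the row. This gives at most $k$ further variables, and $2k\le\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:open}]
Let a sparse box contain a quiet assignment $\alpha_0$. Suppose that every target of every split is closed under some assignment in the box. We find $\alpha$ in the box with $w_\alpha\in U$.

The switches pinned by the box form a pinning. The last row has $\kappa+1$ variables, so some $z_i$ is not pinned. By Theorem~\ref{thm:steer}, take a play from $\{c_0\}$ to $\{c_i\}$ against this pinning. Modify $\alpha_0$ by turning on the switches that the play turns on. In each split with an exempt lane, also choose values allowed by the box that make this lane closed. Different splits have different variables, so the assignment remains in the box.

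We now encode the play as a certificate. Divide the pebbles into two halves, each of which can describe $32$ intervals. At the start of each pause, the set $Y$ will use only one half, and will describe a subset of the current claim. This can be arranged in $R_0$, because $c_0$ is the first lane.

Write the current claim as a union of at most $30$ intervals. If the next instruction is a slide, cut these intervals after the last lane of each block that is turned on. There are then at most $32$ intervals. During the first sweep of the pause, move the unused half of the pebbles to their endpoints. Then let $Y$ list these intervals. In a pause, $f_t$ preserves lanes and $S_t$ is empty. The described set can only grow, so the conditions for validity hold.

If the next instruction is a slide, keep $Y$ unchanged in its row. Because of the cuts, $f_t$ maps each listed interval onto the interval between the images of its endpoints. Thus $I_t=J_t$ is the image of the current claim, which is a subset of the next claim.

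If the next instruction is a move or a split, use the second sweep to place the other half of the pebbles on the endpoints of the next claim. Let $Y$ describe this claim in the row of the instruction. Then $J_t$ is the current claim and $I_t$ contains its image. If $J_t$ meets $S_t$, the only target that can be missing from $I_t$ is the exempt lane, which is closed.

In the last pause, when $c_i$ is flagged, move $\pi^*$ to it, and use $Y=\{(\pi^*,\pi^*)\}$ from then on. We have described $n$ symbols, one for each of $R_0,\dots,R_{n-1}$. Followed by the symbol of $z_i$, they form a certificate that is valid for $z_i$, whichever lane $z_i$ selects. Let $z_i$ select the lane that spells these $n$ symbols. The resulting assignment $\alpha$ is in the box, and $w_\alpha\in U$. So the box is not safe.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cover}}

A \emph{signed measure} on a finite set assigns a real weight, possibly negative, to each element. The following lemma is a form of the degree lower bound for the induction principle~\cite{BP98}. We give a direct proof.

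\begin{lemma}\label{lem:design}
For each $d\ge1$ there is a signed measure $\mu_d$ of total mass $1$ on the bit strings of length $2^d$, supported on strings that start with $1$ and end with $0$, with the following property. If a subcube $C$ fixes at most $d$ positions, and fixes two consecutive ones to $10$, then $\mu_d(C)=0$.
\end{lemma}

\begin{proof}
Let $\mu_1$ be the unit mass on $10$. The property is vacuous for $d=1$. Let $\nu_0$ and $\nu_1$ be the unit masses on the constant strings $0\cdots0$ and $1\cdots1$ of length $2^d$, and put
\[
\mu_{d+1}=\mu_d\otimes\nu_0+\nu_1\otimes\mu_d-\mu_d\otimes\mu_d .
\]
The total mass and the support are as required. Let $C=C_1\times C_2$ fix at most $d+1$ positions, including a pair $10$.

On the supports of the three terms, the two middle bits are $00$, $11$ and $01$. So $\mu_{d+1}(C)=0$ if the pair is in the middle. If the pair is in the first half, then
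\[
\mu_{d+1}(C)=\mu_d(C_1)\,\bigl(\nu_0(C_2)-\mu_d(C_2)\bigr).
\]
If $C_2$ fixes no position, the second factor is $0$. Otherwise $C_1$ fixes at most $d$ positions, and the first factor is $0$. If the pair is in the second half, the same argument applies to $\mu_{d+1}(C)=(\nu_1(C_1)-\mu_d(C_1))\,\mu_d(C_2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Suppose that such a family exists. Discard the members that contain no quiet assignment. Finitely many remain. Let $C_1,\dots,C_s$ be their intersections with the set of quiet assignments.

A quiet assignment amounts to one string $\sigma$ for each split, of length $m+1=2^D$, starting with $1$ and ending with $0$. Let $\mu$ be the product of copies of $\mu_D$, one for each split. It has total mass $1$. Every quiet assignment lies in at least one and at most $h$ of the sets $C_j$, so inclusion--exclusion gives
\[
1=\sum_{\substack{F\subseteq\{1,\dots,s\}\\ 1\le|F|\le h}}(-1)^{|F|+1}\,\mu\Bigl(\bigcap_{j\in F}C_j\Bigr).
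\]
Each non-empty intersection is a product of subcubes, one for each split. Counting the two end bits, each subcube fixes at most $h\kappa+2=D$ positions. By Lemma~\ref{lem:open}, one of these subcubes fixes two consecutive positions to $10$. By Lemma~\ref{lem:design}, every term of the sum is $0$. This is a contradiction.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
The positive statements are Theorem~\ref{thm:upper}. For the lower bound we prove slightly more:
\begin{quote}
($*$) Let $\Aa$ be a timed automaton whose constants are at most the positive integer $M$. If $\Aa$ agrees with $\coU$ on all pictures that start after time $M$, then for every $h$ one of these pictures has more than $h$ accepting runs.
\end{quote}
We may assume that $\Aa$ has $k\ge1$ clocks. Let $\Delta$ be a common denominator of its constants, and take $\kappa=2k$. Every $w_\alpha$ starts after time $M$. By Lemma~\ref{lem:box}, each accepting path that is a run on some $w_\alpha$ defines a sparse box. These boxes are safe, and every quiet assignment lies in one of them. By Proposition~\ref{prop:cover}, some quiet assignment lies in the boxes of more than $h$ paths.
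\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
The automata of Theorem~\ref{thm:upper} test a clock only after resetting it, so they can be run on any factor of a word. For $L_*$ and $L_\omega$, run the automaton for $\coU$ on every $v_i$. For their complements, guess that the word is not of the form $v_1\$\cdots v_s\$$, respectively $v_1\$v_2\$\cdots$, or that some $v_i$ lies in $U$. Both languages are thus complementable.

For the lower bounds we find two different loops on the same word, as in the criterion for exponential ambiguity of finite automata~\cite{WS91}. Let $\Aa$ accept $L_*$ or $L_\omega$. Let $Q$ be its set of locations, and let the integer $M\ge1$ bound its constants. Consider non-empty finite words $v$ without $\$$, up to translation in time. Concatenate words $v\$$ with a delay of $M+1$ before each $v$ and before each $\$$. All clocks then exceed $M$ at the start of each $v$, and their exact values are irrelevant.

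Call a path a \emph{segment} on $v$ if it is a run on $v\$$ in this situation. Runs on concatenations are exactly concatenations of segments. The segments define a directed graph on $Q$. Call a strongly connected component \emph{useful} if it is reachable from an initial location and, in the case of $L_*$, can reach a final location. In the case of $L_\omega$, require instead that it be reachable and contain a segment that visits a final location. No segment within a useful component reads a word $v\in U$, since it would extend to an accepting run on a word outside the language.

We claim that some useful component $C$ contains a segment on every $v\in\coU$. Otherwise choose, for each useful $C$, a word $v_C\in\coU$ with no segment within $C$. Let $u$ be the concatenation of all the words $v_C\$$. The word $u^{|Q|}$, respectively $u^\omega$, is accepted. An accepting run changes component fewer than $|Q|$ times, so it reads some entire copy of $u$ within one useful component $C$. This contradicts the choice of $v_C$.

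Modify $\Aa$ by making $C$ the set of initial locations. Make a location final if it has a $\$$-transition into $C$ that is enabled when all clocks exceed $M$. On pictures that start after time $M$, this automaton agrees with $\coU$. By ($*$), some $v$ has more than $|Q|^2$ segments within $C$. Two of them have the same endpoints $q$ and $q'$.

Choose a concatenation $u'$ that leads from $q'$ back to $q$, through a final location in the B\"uchi case. Then $\Aa$ has two different loops at $q$ on $v\$u'$. Let $u_0$ lead from an initial location to $q$. For $L_*$, let $u_1$ lead from $q$ to a final location. The word $u_0(v\$u')^su_1$ has length linear in $s$ and at least $2^s$ accepting runs. For $L_\omega$, the non-Zeno word $u_0(v\$u')^\omega$ has continuum many accepting runs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
(1) Suppose that such an automaton has $k$ clocks and visits each position at most $s$ times. Every computation is finite, and enters each row at most $2s$ times. As in Lemma~\ref{lem:box}, each clock comparison of a fixed computation depends on at most one variable. For each stay in a row, at most $k$ variables are constrained by the clocks at the start of the stay, and at most $k$ are stored in clocks at its end. With $\kappa=4ks$, the assignments that produce a given computation therefore form a sparse box. The boxes of the rejecting computations are safe and cover the quiet assignments. By determinism they are pairwise disjoint. This contradicts Proposition~\ref{prop:cover} with $h=1$.

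(2) Write $d_x$ for the datum at position $x$. Define pictures as before, requiring in addition that the data in each row be non-decreasing. This can be checked deterministically. Replace every comparison of $\tau_y-\tau_x$ with $1$ by the same comparison of $d_y$ with $d_x$. The proof of Theorem~\ref{thm:upper} applies, with registers storing the data of marked events. For the lower bound, use the offsets as data. The functions $\fw$, $\bw$ and $\bit$ on our pictures are unchanged, so Proposition~\ref{prop:cover} still holds.

Suppose that an $h$-ambiguous automaton with $k\ge1$ registers accepts the complement, and take $\kappa=2k$. The \emph{outline} of a run is its sequence of configurations at the boundaries of the rows. An outline \emph{touches} a variable if its range of data contains a register value from the start or the end of its row. At most $2k$ variables in each row are touched.

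The value of an untouched variable can be changed by an order automorphism of $\mathbb{Q}$ that fixes these register values and the other data of the row. Applying it to the part of the run that reads the row gives a run with the same outline. Hence an accepting run on $w_\alpha$ yields a safe sparse box, obtained by fixing the touched variables as in $\alpha$. Index these boxes by the outline and the values fixed. The boxes containing a given assignment have different outlines, so there are at most $h$ of them. They cover the quiet assignments, which contradicts Proposition~\ref{prop:cover}.
\end{proof}

\end{document}
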